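# THE LIMIT OF AN INFEASIBLE-INTERIOR-POINT AFFINE SCALING ALGORITHM FOR LCP IS PSPACE-HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that it is PSPACE-hard to tell which solution of a monotone linear complementarity problem is found by the infeasible affine scaling algorithm of Monteiro and Wright, run in exact arithmetic. This holds for every fixed rational step parameter $\delta\in(0,1]$, for problems with a strictly complementary solution, and for the usual start $x^0=y^0=\rho e$, with $\rho$ large but of polynomial length. In our examples the solution set is a segment, and the limit is exponentially close to one end or the other according to the truth value of a quantified Boolean formula. When $\rho=2^L$ dominates a solution and the tolerance is $2^{-L}$, the choice $\delta=1/L$ is known to give polynomially many iterations. We show that the output is PSPACE-hard to approximate already for $\delta=1/\lceil L^{1-\varepsilon}\rceil$, for any fixed rational $\varepsilon\in(0,1)$.

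**Key words.** infeasible-interior-point methods, affine scaling, monotone linear complementarity problems, PSPACE-hardness

## 1. Introduction

Given a positive semidefinite, not necessarily symmetric, matrix $M\in\mathsf R^{n\times n}$ and a vector $q$, the monotone linear complementarity problem (LCP) asks for $(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0.\tag{1.1}$$

The problem is *nondegenerate* if some solution has $x+y>0$.

Primal-dual affine scaling methods take damped Newton steps on (1.1) with no centering term. Monteiro, Adler, and Resende [11] proved a polynomial bound for such a method in linear and convex quadratic programming. Monteiro and Wright found a step rule that gives superlinear convergence, first for feasible iterates [12] and then for infeasible ones [13]. With a different rule, Potra [14] combined a polynomial bound with Q-order two. Our subject is the algorithm of [13]. Below, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e$ is the vector of ones.

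**Algorithm IAS.** Fix $\delta\in(0,1]$ and $(x^0,y^0)>0$. At an iterate $(x,y)$ with residual $r=y-Mx-q$, solve

$$M\Delta x-\Delta y=r,\qquad Y\Delta x+X\Delta y=-XYe,\tag{1.2}$$

and move to $(x,y)+\alpha(\Delta x,\Delta y)$, where

$$\alpha=\frac{\delta}{\delta+\chi+(1+\delta)\max(0,\phi)},\qquad \phi=\frac{\Delta x^T\Delta y}{x^Ty},\qquad \chi=\max\Big(0,\max_i\frac{-\Delta x_i\Delta y_i}{x_iy_i}\Big).\tag{1.3}$$

For solvable problems the following facts are known.

- **(F1)** [13, Lemma 2.3, Theorem 2.8] If some $\Delta x_i\Delta y_i$ is nonzero, then $\alpha<1$ and the next iterate is positive. If this happens at every iteration, then $x^Ty\to0$ and $r\to0$.
- **(F2)** [13, Theorem 2.11] If $(x^0,y^0)=(\rho e,\rho e)$ dominates a solution, then the gap $x^Ty$ reaches $\epsilon$ within $O\big(\delta^{-1}n^2(n\rho^2/\epsilon)^{4\delta}\log(n\rho^2/\epsilon)\big)$ iterations.
- **(F3)** [13, Theorem 3.8, Corollary 3.9] If the problem is nondegenerate and $\delta<1/7$, then the gap converges Q-superlinearly and the iterates converge to a solution.

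These facts raise two questions. First, (F3) does not identify the limit. The central path ends at an analytic center of the solution set, and one might hope for a comparable description here. Second, for $\rho=2^L$, $\epsilon=2^{-L}$, and $n\le L$, the bound (F2) is $O(n^2L^2)$ when $\delta=1/L$. One might hope that a much larger $\delta$ would do.

We show that neither improvement is possible unless P = PSPACE. For every fixed rational $\delta$, approximating one component of the limit to within $1/3$ is PSPACE-hard (Theorem 5.2 and Corollary 5.3). The problems are nondegenerate and the start $(\rho e,\rho e)$ dominates every solution, so (F2) applies, and so does (F3) when $\delta<1/7$. For $\rho=2^L$, the output at tolerance $2^{-L}$ remains PSPACE-hard to approximate when $\delta$ is as small as $L^{-1+\varepsilon}$ (Corollary 5.4). Both statements extend to the optimality conditions of convex quadratic programs. Unlike a lower bound on the iteration count, they also exclude any other way of predicting the answer in polynomial time.

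The closest earlier results concern pivoting. Fearnley and Savani [7] proved that finding the solution returned by Dantzig's simplex rule is PSPACE-complete. Their work followed results of Goldberg, Papadimitriou, and Savani [8] on the Lemke–Howson method, and of Disser and Skutella [5] and Adler, Papadimitriou, and Rubinstein [1] on the simplex method. For interior-point methods, Allamigeon et al. [2] proved iteration lower bounds exponential in the dimension, using data with exponentially many bits, and Bruin et al. [4] studied chaotic behavior in another primal-dual affine scaling method. We know of no published analogue of [7] for an interior-point method.

The proof uses features particular to Algorithm IAS. With no centering, the second-order error that a step leaves in a product $x_iy_i$ is never repaired, so the products can serve as memory. The size of that error depends on $\alpha$, and through $\chi$ a pair with a very small product can control $\alpha$. A circuit built from such pairs can therefore read the memory through $M$ and write to it through the step length. This closes a feedback loop while $M$ remains positive semidefinite.

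Several ingredients are borrowed. The evaluation of a quantified formula by additions that are later cancelled is due to Kawamura [9], and the reversible evaluation of a bijection to Bennett [3]. Piecewise linear circuits are encoded in complementarity and quadratic problems in [10, 6]. Producing many oscillations by repeated folding is standard; see [15].

Section 2 constructs the LCP. Section 3 shows that the early iterations separate the products into two scales. Section 4 analyzes the computation, and Section 5 shows that its result survives in the limit. Only (F1) is used in the proof of Theorem 5.2.

We write $[\,\cdot\,]\in\{0,1\}$ for a truth value and $\operatorname{cl}(t)=\min(1,\max(0,t))$. From here on, all constants in $O(\cdot)$ are absolute.

## 2. The Construction

Fix a closed quantified Boolean formula $\Phi$ and a rational $\delta\in(0,1]$, of total length $\sigma$. Deciding $\Phi$ is PSPACE-complete. We first express this task in terms of counters that only increase.

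A *counter program* has counters $z_1,\dots,z_R$, initially zero, and Boolean circuits $f_1,\dots,f_R$. The inputs of $f_j$ are tests $[z_a-z_{a'}\ge2]$ with $a,a'\ne j$. A *round* performs

$$z_j\leftarrow z_j+1+3f_j(z)\qquad\text{for }j=1,\dots,R\text{ in turn},$$

and the program runs for $2^m$ rounds. Note that

$$z_1-z_R\equiv1\pmod 3\quad\text{whenever a counter }j\notin\{1,R\}\text{ is updated}.\tag{2.1}$$

**LEMMA 2.1.** *From $\Phi$ one can construct in polynomial time a counter program, with $m$ polynomially bounded, that ends with $z_R-z_1=3$ if $\Phi$ is true and with $z_R-z_1=-3$ otherwise.*

*Proof.* Let $\Phi=Q_lX_l\cdots Q_1X_1\,\psi$ and $m=2l+1$. Consider states $(t,c_1,\dots,c_l)\in\mathsf Z_{2^m}\times\mathsf Z_4^{\,l}$, and put

$$X_i(t)=\lfloor t/(2\cdot4^{i-1})\rfloor\bmod2,\qquad V_0=\psi(X_1(t),\dots,X_l(t)).$$

For $i\ge1$, let $V_i=[c_i\ge1]$ if $Q_i=\exists$, and $V_i=[c_i\ge2]$ if $Q_i=\forall$.

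Define a map $\Gamma$ on states as follows. If $t=4^{i-1}(2j+1)$ with $1\le i\le l$, add $V_{i-1}$ to $c_i$ when $j\bmod4\in\{0,1\}$, and subtract it otherwise. Then, in every case, increase $t$ by one. This map is a bijection, and both $\Gamma$ and $\Gamma^{-1}$ have circuits of polynomial size.

Follow the orbit of the zero state. On a block $2\cdot4^iJ\le t<2\cdot4^i(J+1)$, the variables $X_{i+1},\dots,X_l$ are constant. The block contains four updates of $c_i$, with $X_i=0,1,0,1$ and signs $+,+,-,-$, and its midpoint lies between the second and the third. By induction on $i$, each $c_i$ returns to zero at the end of every block, and at the midpoint $V_i$ is the value of $Q_iX_i\cdots Q_1X_1\psi$. Hence $V_l=[\Phi]$ at $t=4^l$.

Now take bit strings $A$ and $B$, initially zero, each long enough to hold a state. The componentwise operations

$$B\leftarrow B+\Gamma(A),\qquad A\leftarrow A-\Gamma^{-1}(B),\qquad A\leftarrow A+B,\qquad B\leftarrow B-A$$

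take $(A,0)$ to $(\Gamma(A),0)$. They keep all entries in $\{0,1\}$, and none of them reads the string it changes in order to compute the change.

Each bit undergoes one addition and one subtraction. Give it one counter for each, with $f_j$ the amount added or subtracted, and number the counters $2,\dots,R-1$ in order of execution. The difference of the two counters is always within $1$ of three times the bit, so a test recovers the bit.

Finally, let $f_1=[t=4^l,\ V_l=0]$ and $f_R=[t=4^l,\ V_l=1]$, both read from $A$. Each of these circuits sees $t=4^l$ exactly once. ∎

We now define the LCP. It consists of *cells* and *gates*. Cell $j\in\{0,\dots,R\}$ is one complementary pair $(x_j,y_j)$. Gate $i$ consists of two pairs, $(\xi_i,\lambda_i)$ and $(\lambda_i',\xi_i')$, with the component of $x$ listed first. One gate, indexed by $*$, is the *output gate*. The others are *ordinary*. An ordinary gate has an *input* $\ell_i$, which is an affine function of earlier variables $x_j$ and $\xi_{i'}$, in an order given below.

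The equations $y=Mx+q$ are

$$\begin{aligned}
y_j&=x_j+b+\beta\xi_{D(j)}+g_j\xi_* &&\text{for cells},\\
\xi_i'&=1-\xi_i&&\text{for all gates},\\
\lambda_i&=\lambda_i'+\kappa_i(\xi_i-\ell_i)&&\text{for ordinary gates},\\
\lambda_*&=\lambda_*'+g(x_R-x_1).
\end{aligned}\tag{2.2}$$

Here $D(j)$ is the *drive gate* of cell $j$, and the term with $\beta$ is absent for $j=0$. Also $g_1=g$, $g_R=-g$, and $g_j=0$ otherwise. The positive parameters are specified after the gates.

*Timing gates.* Let $c$ be a sufficiently small positive rational absolute constant, and put

$$N=4R2^m+4,\qquad \gamma=c\,2^{-\sigma}\delta/N,\qquad h=\gamma^3,\qquad s=(1-x_0)/h.$$

The quantity $s$ serves as time. Counter $j$ will be updated near the times in

$$U_j=\{4(j+Rt):0\le t<2^m\}\subset[4,N-4].$$

Two gates with inputs $\pm T/(2N)$ produce

$$\langle T\rangle=2N\big(\operatorname{cl}(T/(2N))+\operatorname{cl}(-T/(2N))\big)=\min(|T|,2N).$$

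In later inputs, $\langle T\rangle$ is implemented as $2N$ times the sum of the variables $\xi$ of these two gates. For each $j\ge1$, let $\bar u_j$ be the midpoint of $U_j$, which is an integer, and use such gates to form

$$T_0=s-\bar u_j,\qquad T_i=\langle T_{i-1}\rangle-2^{m+1-i}R\quad(1\le i\le m),\qquad \ell_{D(j)}=1-\langle T_m\rangle.$$

One further timing gate, the *pace gate*, has input $(s+2N)/(5N)$.

Let $\bar\ell_i(s)$ be the input of timing gate $i$ when all earlier gates satisfy $\xi=\operatorname{cl}(\ell)$ exactly. The set $U_j-\bar u_j$ consists of the sums $\sum_{i=1}^m\pm2^{m+1-i}R$. Therefore

$$\bar\ell_{D(j)}(s)=1-\operatorname{dist}(s,U_j)\ \text{ if }|s-\bar u_j|\le2N,\qquad \bar\ell_{D(j)}(s)\le-1\ \text{ otherwise}.\tag{2.3}$$

In the second case $T_1,\dots,T_m\in(N,2N)$. For $0\le s\le N$, each $T_i$ satisfies $|T_i|\le N$, is an integer at the integers, and has slope $\pm1$ between them. We obtain the following property.

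**(T)** *On each open interval between consecutive integers of $[0,N]$, every $\bar\ell_i$ is affine, has slope of modulus at least $1/(5N)$, and omits the values $0$ and $1$.*

*Logic gates.* These are of three kinds.

- For distinct $a,a'\ge1$, a *comparator* with input $3(x_{a'}-x_a)/\zeta-4$ stands for the test $[z_a-z_{a'}\ge2]$.
- Each circuit $f_j$ is built on the comparators from *NAND gates*, with inputs of the form $5-3\xi_i-3\xi_{i'}$. Let $C(j)$ be the gate that carries its value.
- For each $j\ge1$, a *brake* has input $2\xi_{D(j)}-1-2\xi_{C(j)}$.

*Parameters.* Order the cells and ordinary gates as follows: cell $0$, the timing gates, cells $1,\dots,R$, and the logic gates. Within each group, a gate follows the gates that it reads. Give each cell the value $\kappa=1$.

Let $\Lambda_i$ be one plus the sum of the moduli of the coefficients of $\ell_i$, including the constant term. In the stated order, put $\kappa_i=h\underline\kappa/(n\Lambda_i)^2$, where $\underline\kappa$ is the least value of $\kappa$ assigned so far. Immediately after the timing gates, put

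$$\beta=h\underline\kappa/n,\qquad\zeta=\delta\beta^2h/96,\qquad b=\zeta^2,\qquad g=b^2.$$

All these numbers are computable in time polynomial in $\sigma$. We will often use

$$\kappa_i\Lambda_i\le h,\qquad\beta\le h,\qquad N^2h\le c^2\gamma.\tag{2.4}$$

**LEMMA 2.2.** *The LCP (2.2) is monotone and nondegenerate. Its solution set is a segment in $[0,1]^{2n}$, parametrized by $\xi_*\in[0,1]$.*

*Proof.* In $x^TMx$, the terms containing $\lambda_i'$ or $g$ cancel. In the variables $x_j$ and $\sqrt{\kappa_i}\,\xi_i$, what remains is the sum of their squares, plus at most one cross term for each two variables. Each cross term has a coefficient of modulus at most $1/n$. Hence $x^TMx\ge0$.

At a solution, every $\xi_i$ lies in $[0,1]$. Thus $y_j\ge b-g>0$ and $x_j=0$ for every cell. Complementarity for an ordinary gate is equivalent to

$$\xi=\operatorname{cl}(\ell),\qquad\lambda=\kappa\max(0,-\ell),\qquad\lambda'=\kappa\max(0,\ell-1),\tag{2.5}$$

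which determines these gates one after another. For the output gate it is equivalent to $\lambda_*=\lambda_*'=0$, with $\xi_*\in[0,1]$ arbitrary. All components are at most $1$, by (2.4).

It remains to check that no input equals $0$ or $1$ at a solution. There $s=1/h>10N$, so $T_0>2N$ and $T_1,\dots,T_m\in(N,2N)$. This settles the timing gates. The comparators have input $-4$, the NAND gates $5$, $2$, or $-1$, and the brakes $-1$ or $-3$. So every solution with $0<\xi_*<1$ is strictly complementary. ∎

## 3. Separation of the Products

Let $\tau\in(0,b]$ be a number to be fixed below. We run Algorithm IAS from

$$x^0=y^0=\rho e,\qquad\rho\ge\tau^{-200/\delta}.\tag{3.1}$$

We usually omit the iteration index $k$, and mark the next iterate by a superscript $+$. The aim of this section is to show that the products of the gates become very small, while those of the cells stay almost equal to one another.

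By (1.2), each complementary pair has a number $p$ such that

$$\Delta x_i/x_i=-\tfrac12-p,\qquad \Delta y_i/y_i=-\tfrac12+p.$$

We call $|p|$ the *speed* of the pair. The speed of a gate is the larger speed of its two pairs, and $P$ denotes the largest speed of all. Since $\chi=\max(0,P^2-\frac14)$ and $\phi\le\frac14$, formula (1.3) gives

$$\alpha\ge\frac{\delta}{P^2+2},\qquad\alpha P^2\le1,\qquad\alpha=\big(1+O(P^{-2})\big)\frac{\delta}{P^2}\ \text{ if }P\ge1.\tag{3.2}$$

Consequently every component $v$ of $(x,y)$ satisfies

$$\alpha(\Delta v)^2\le3v^2,\qquad v^+\le2v.\tag{3.3}$$

The product $w$ of a pair obeys

$$w^+=\big((1-\alpha/2)^2-\alpha^2p^2\big)w.\tag{3.4}$$

Define $\nu_0=1$ and $\nu^+=(1-\alpha)\nu$, so that $r=\nu r^0$. Define also $\theta_0=\rho$ and $\theta^+=(1-\alpha/2)\theta$. The *weight* of a pair is $\omega=w/\theta^2$. By (3.4), weights start at $1$ and never increase. The ratio $H=\theta^2/(\nu\rho^2)$ starts at $1$ and never decreases. Telescoping gives

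$$\sum_{k\ge k'}\alpha_kZ_k\le2Z_{k'}\quad\text{for }Z\in\{\theta,\theta^2,\nu,w\},\qquad\sum_{k<k'}\frac{\alpha_k}{\theta_{k+1}^2}\le\frac2{\theta_{k'}^2}.\tag{3.5}$$

With the residual included, the equations (2.2) read as follows at an iterate:

$$\begin{aligned}
d_j&:=y_j-x_j=(1-\nu)b+\beta(\xi_{D(j)}-\nu\rho)+g_j(\xi_*-\nu\rho),\\
S&:=\xi_i+\xi_i'=1-\nu+2\nu\rho,\\
F_i&:=\lambda_i-\lambda_i'=\kappa_i(\xi_i-\ell_i)-\nu\kappa_i(\xi_i^0-\ell_i^0),\\
F_*&:=\lambda_*-\lambda_*'=g(x_R-x_1).
\end{aligned}\tag{3.6}$$

Here $|\xi_i^0-\ell_i^0|\le\Lambda_i\rho$. These affine relations may be differenced, with $\Delta\nu=-\nu$. In particular, $\Delta S=1-S$.

**LEMMA 3.1.** *Every cell satisfies $\max(x,y)\le\theta+|d|$ and*

$$p=\frac{\Delta d+d/2}{x+y},\qquad\Delta x=-\frac x2-\frac{x}{x+y}\Big(\Delta d+\frac d2\Big),\qquad x+\Delta x=\frac{x\,(x-\Delta d)}{x+y},\tag{3.7}$$

$$\omega-\omega^+=\frac{w}{4w+d^2}\cdot\frac{\alpha^2(\Delta d+d/2)^2}{(\theta^+)^2}.\tag{3.8}$$

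*The algorithm generates an infinite sequence of positive iterates, along which $\theta\to0$ and $s$ increases to $1/h$.*

*Proof.* The bound follows from $\min(x,y)\le\sqrt w\le\theta$. The formulae follow from $\Delta y-\Delta x=\Delta d$, from $(x+y)^2=4w+d^2$, and from (3.4).

Cell $0$ has $d_0=(1-\nu)b$ and $\Delta d_0=\nu b$. If $x_0\ge\nu\rho$, then (3.7) gives $x_0+\Delta x_0>0$ and $0<p<\frac12$. Hence $\Delta x_0\Delta y_0\ne0$ and $\nu^+\rho\le x_0^+<x_0$. By induction, (F1) applies at every iteration. Since $r^0\neq0$, we get $\nu\to0$, so $\sum\alpha_k=\infty$ and $x_0\le\theta\to0$. ∎

We call $\omega-\omega^+$ the *loss* of the cell in that step. Let $k_1$ be the first index with $\theta\le1/b$.

**LEMMA 3.2.** *At iteration $k_1$, every cell has $\omega=1-O(\gamma\zeta)$. For all $k\ge k_1$ we have $\nu\rho\le\tau^2$, and both products of every gate are at most $\tau^2$.*

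*Proof.* Let $H_*=\tau^{-5}$, and let $k_0$ be the first index with $H\ge H_*$ (a priori, possibly infinite). Let $V$ be the largest of the numbers $|\Delta\lambda_i/\lambda_i|$ and $|\Delta\lambda_i'/\lambda_i'|$. We show by induction that, for an absolute constant $C_1$,

$$V\le C_1h\theta/\rho\quad\text{and}\quad P\le1\qquad\text{for }k<k_0.\tag{3.9}$$

Assume (3.9) before iteration $k<k_0$. By (3.5), all $\lambda_i$ and $\lambda_i'$ lie in $[\rho/2,2\rho]$ at iteration $k$. The earlier steps have $\alpha\ge\delta/3$, so they satisfy

$$H^+/H\ge1+\alpha^2/4\ge(1+\alpha)^{\delta/12}\ge(\theta/\theta^+)^{\delta/12}.$$

Since $H<H_*$, we obtain $\theta/\rho\ge H_*^{-12/\delta}$ and $\nu\ge H_*^{-25/\delta}$. By (3.1), $\rho\ge H_*^{40/\delta}$. Thus

$$\nu\rho\ge H_*^{15/\delta},\qquad 1/S\le h\theta/\rho,\qquad S\le3\nu\rho\le3\theta^2/\rho\le3\theta.\tag{3.10}$$

Every $|\Delta\xi_i|$ is at most $(1+V)S$. By (3.6) and (3.7), every cell has $\Delta x_j=O((1+V)\theta)$. By (2.4), every gate therefore has $\Delta F=O(h(1+V)\theta)$.

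For one gate, put $v=\Delta\lambda/\lambda$ and $v'=\Delta\lambda'/\lambda'$. Then $\xi v+\xi'v'=-1$ and $\lambda v-\lambda'v'=\Delta F$, so

$$v=\frac{\xi'\Delta F-\lambda'}{\xi\lambda'+\xi'\lambda},\qquad v'=\frac{-\xi\Delta F-\lambda}{\xi\lambda'+\xi'\lambda}.$$

The denominator is at least $\rho S/2$. Hence $V=O(h(1+V)\theta/\rho)$, with a constant independent of $C_1$. This gives the first inequality of (3.9), and it shows that all gates have speed at most $1$.

To treat the cells, let $E=\xi-\nu\rho$ for any gate. Initially $E=0$, and $\Delta E=-E-\xi v$. By (3.10), $\xi v=O(h\theta^3/\rho^2)$. Therefore

$$|E^+|/(\theta^+)^2\le|E|/\theta^2+O(\alpha h\theta/\rho^2).$$

By (3.5), both $E$ and $\Delta E$ are $O(h\theta^2/\rho)$ up to iteration $k$. Hence $\Delta d_j+d_j/2=O(\beta h\theta^2/\rho)$. By (3.8) and (3.5), the total loss of a cell through step $k$ is $O(\beta^2h^2)$. In particular $x_j+y_j\ge\theta$, so the cells also have speed at most $1$. This proves (3.9).

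While (3.9) holds, $H$ grows by a factor of at least $1+\delta^2/36$ per step. So $k_0$ is finite. At $k_0$ we still have $\lambda_i,\lambda_i'\le2\rho$, and (3.10) at $k_0-1$ gives $\theta^2/\rho\ge H_*^{15}/4$. Hence $k_0<k_1$, and every gate pair has

$$\omega\le\frac{2\rho S}{\theta^2}\le\frac{2\rho}{\theta^2}+\frac4{H_*}\le\tau^4.$$

Weights never increase. For $k\ge k_1$ it follows that gate products are at most $\tau^4/b^2\le\tau^2$. Also $\nu\rho\le\theta^2/\rho\le\tau^2$.

For $k_0\le k<k_1$ we have $S\le1+2\theta^2/(\rho H_*)$. By (3.3), (3.6), and (3.8), a cell loses $O(\alpha S^2/(\theta^+)^2)$ in such a step. By (3.5), these losses sum to $O(b^2+H_*^{-2})$. Both this sum and $\beta^2h^2=96\zeta h/\delta$ are $O(\gamma\zeta)$. ∎

From now on $k\ge k_1$. The letter $K$ denotes positive numbers, varying from line to line, that are bounded by $2^{\mathrm{poly}(\sigma)}$ and do not depend on $\tau$, $\rho$, or $k$. A quantity bounded in modulus by $K\tau$ is *negligible*, and $A\simeq B$ means that $A-B$ is negligible.

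The only long chains of such estimates below are inductions along the list of gates and cells. Each link multiplies a bound by at most $\Lambda_i$ (or by a constant) and adds a fixed term. So one polynomial serves for all occurrences of $K$. We fix $\tau=2^{-\pi_1(\sigma)}$, with a polynomial $\pi_1$ so large that each negligible quantity is smaller than each threshold $1/K$ with which it is compared.

**LEMMA 3.3.** *The following statements hold for $k\ge k_1$.*

*(a) All $x_j$, $\Delta x_j$, and $\Delta\xi_i$ are bounded in modulus by $K$, and*

$$|\Delta\xi_*|\le g^{-1}\sum_{j\in\{1,R\}}\big(x_j+|\Delta\xi_{D(j)}|+O(\nu\rho)\big).\tag{3.11}$$

*(b) Every ordinary gate has $\xi\simeq\operatorname{cl}(\ell)$. If $\operatorname{dist}(\ell,\{0,1\})\ge b^8$, then its speed is*

$$\frac{|\Delta\ell|}{\operatorname{dist}(\ell,\{0,1\})}+O(1),$$

*and $\Delta\xi\simeq\Delta\ell$ when $0<\ell<1$, while $\Delta\xi\simeq0$ otherwise. If $\ell\le-b^8$, then $|\Delta\xi|\le K\xi\lambda$.*

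*(c) If $|x_1-x_R|\ge b^8$, then $\xi_*\simeq[x_1>x_R]$ and $\Delta\xi_*\simeq0$. The output gate then has speed $|\Delta x_1-\Delta x_R|/|x_1-x_R|+O(1)$.*

*Proof.* (a) For any gate, (1.2) and $S+\Delta S=1$ give

$$\Delta F=-\frac\lambda\xi(\xi+\Delta\xi)+\frac{\lambda'}{\xi'}(1-\xi-\Delta\xi).$$

For an ordinary gate, comparison with (3.6) shows that $\Delta\xi$ is a convex combination of $-\xi$, $1-\xi$, and $\Delta\ell-\nu(\xi^0-\ell^0)$. Thus $|\Delta\xi|\le|\Delta\ell|+2$.

For the output gate, adding $F_*$ to the same identity gives

$$g\big((x_R+\Delta x_R)-(x_1+\Delta x_1)\big)=-\frac{\lambda_*}{\xi_*}\Delta\xi_*+\frac{\lambda_*'}{\xi_*'}(1-S-\Delta\xi_*).$$

Put $\hat d_j=d_j-g_j\xi_*$, and substitute the last formula of (3.7) on the left. We find that $\Delta\xi_*$ is a convex combination of $0$, $1-S$, and the two numbers $(x_j-\Delta\hat d_j)/g_j$ for $j\in\{1,R\}$. This proves (3.11).

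The bounds by $K$ now follow from Lemma 3.1 by induction, in this order: cell $0$, the timing gates, the output gate, the other cells, the logic gates.

(b) We have $\xi+\xi'\simeq1$ and $\lambda-\lambda'\simeq\kappa(\xi-\ell)$, and each pair has a member that is at most $\tau$. There are three cases: $\xi\le\tau$, or $\xi'\le\tau$, or $\lambda,\lambda'\le\tau$. In each case (2.5) holds with $\simeq$ in place of equality.

Now suppose that $\operatorname{dist}(\ell,\{0,1\})\ge b^8$. If $0<\ell<1$, then $\xi,\xi'\ge1/K$ and $\lambda,\lambda'\simeq0$. By (a), $\Delta\lambda=-\lambda(1+\Delta\xi/\xi)\simeq0$, and likewise $\Delta\lambda'\simeq0$. Hence $\Delta\xi\simeq\Delta\ell$, and

$$\Delta\xi/\xi\simeq\Delta\ell/\ell,\qquad\Delta\xi'/\xi'\simeq\Delta\ell/(\ell-1).$$

If $\ell<0$, then $\xi,\lambda'\simeq0$ and $\xi',\lambda\ge1/K$. As before $\Delta\lambda'\simeq0$, so $|\Delta\lambda|\le K$ and

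$$|\Delta\xi|=\xi\,|1+\Delta\lambda/\lambda|\le K\xi\lambda.$$

Thus $\Delta\xi\simeq0$, $\Delta\xi'/\xi'\simeq0$, and $\Delta\lambda/\lambda\simeq\Delta\ell/\ell$. The case $\ell>1$ is symmetric. The formula for the speed follows, because the speed of a pair is $|\Delta v/v+\frac12|$ for either member $v$.

(c) If $x_R>x_1$, then $\lambda_*\ge F_*\ge gb^8$. Hence $\xi_*\simeq0$, $\xi_*'\simeq1$, and $\lambda_*'\simeq0$. The argument for $\ell<0$ now applies and gives $\Delta\lambda_*/\lambda_*\simeq\Delta F_*/F_*$. The other case is symmetric. ∎

## 4. The Simulation

In this section we show that the weights of the cells follow the counter program, in the sense that $\omega_j\approx1-2\zeta z_j$.

By Lemma 3.3(b), every timing gate has $\ell_i\simeq\bar\ell_i(s)$. Call cell $j\ge1$ *active* if $\operatorname{dist}(s,U_j)<1+\gamma$, and *idle* otherwise. Cell $0$ is always idle. At most one cell is active at a time. By (2.3), Lemma 3.3(b), and (3.6), an idle cell satisfies

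$$\xi_{D(j)}\simeq0,\qquad\Delta\xi_{D(j)}\simeq0,\qquad d_j=b+O(g),\qquad\Delta d_j\simeq g_j\Delta\xi_*,\tag{4.1}$$

where the first two statements concern $j\geq1$.

Let $k_2$ and $k_3$ be the first indices with $s\ge-N$ and $s\ge N$, respectively. At $k_1$ we have $\theta\ge1/(2b)$, and hence $x_0>2$. So $k_2>k_1$.

**LEMMA 4.1.** *(a) The losses of a cell in the steps $k_1\le k<k_3$ at which it is idle sum to $O(b^2)$.*

*(b) We have $s\le1$ at iteration $k_2$. For $k_2\le k<k_3$,*

$$\theta=1+O(Nh),\qquad\Delta s=\frac{1+O(\gamma)}{2h},\qquad s^+-s\le\gamma.$$

*Proof.* (a) By (4.1), (3.3), and (3.8), an idle step costs $O(\alpha b^2/(\theta^+)^2)$. Before $k_3$ we have $\theta\ge x_0\ge\frac12$, so (3.5) gives the claim.

(b) At iteration $k_2-1$, the variable $\xi$ of the pace gate is at most $\frac15$, up to a negligible error. By (3.3) it at most doubles in one step. Hence $s\le1$ at $k_2$.

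For $k_2\le k<k_3$ we have $x_0=1+O(Nh)$. By (a) and Lemma 3.2, $\omega_0=1-O(\gamma\zeta)$. By (3.7), $\Delta x_0=-x_0/2+O(b)$. These facts give the first two estimates.

The input of the pace gate lies in $[\frac15,\frac35]$, so Lemma 3.3(b) gives $P\ge\Delta s/(5N)$. By (3.2) and (2.4), $s^+-s=\alpha\Delta s=O(N^2h)\le\gamma$. ∎

For $u\in U_j$, the steps that start with $|s-u|<1+\gamma$ form the *pulse* at $u$. The pulses occur between $k_2$ and $k_3$, in the same order as the updates of the counter program. The next lemma is the main step of the proof.

**LEMMA 4.2.** *Let $u\in U_j$, and let $z$ be the vector of counters just before the corresponding update. Suppose that, when the pulse begins,*

$$|\omega_a-(1-2\zeta z_a)|\le\zeta/100\qquad(a=1,\dots,R).\tag{4.2}$$

*Then the total loss of cell $j$ during the pulse is $2\zeta(1+3f_j(z))+O(\gamma\zeta/\delta)$.*

*Proof.* By (3.3), (3.8), and Lemma 4.1(b), each step of the pulse costs cell $j$ at most

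$$O(\beta^2\alpha)=O(\beta^2h)(s^+-s).\tag{4.3}$$

Since $0\le z_a\le N$, all cells have weight $1-O(\beta^2)$ throughout the pulse. By Lemma 4.1(a), the cells $a\ne j$ continue to satisfy (4.2) with $\zeta/50$ on the right.

Call an iterate of the pulse *regular* if $\operatorname{dist}(s,\frac12\mathsf Z)\ge\gamma$. The steps from the other iterates advance $s$ by $O(\gamma)$ in total. By (4.3), they cost $O(\gamma\beta^2h)=O(\gamma\zeta/\delta)$.

Fix a regular iterate. Put $f=f_j(z)$ and

$$t=1-|s-u|\in[\gamma,1-\gamma],\qquad\eta_1=\operatorname{dist}(s,\mathsf Z),\qquad\eta_0=\operatorname{dist}(s,\tfrac12\mathsf Z).$$

We claim that

$$P=(1+O(\gamma))\,\Delta s/\eta_f.\tag{4.4}$$

To prove this we examine every pair. Terms of size $O(1)$ can be absorbed in (4.4), since $\Delta s\ge1/(4h)$.

*Timing gates.* By (T),

$$\operatorname{dist}(\bar\ell_i(s),\{0,1\})\ge|\bar\ell_i'(s)|\,\eta_1\ge\gamma/(5N).$$

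Induction with Lemma 3.3(b) gives $\Delta\ell_i\simeq\bar\ell_i'(s)\Delta s$. So each timing gate has speed at most $\Delta s/\eta_1+O(1)$. Gate $D(j)$ attains this bound, and

$$\xi_{D(j)}\simeq t,\qquad|\Delta\xi_{D(j)}|\simeq\Delta s.$$

*Cells.* We use $x=\sqrt{w+d^2/4}-d/2$. An idle cell has $x_a=\theta\sqrt{\omega_a}+O(b)$, and the active cell has $x_j=\theta-\beta t/2+O(\beta^2)$. With (2.4), this shows that for idle $a,a'\ge1$,

$$\Big|\frac{x_{a'}-x_a}{\zeta}-(z_a-z_{a'})\Big|\le\frac1{10},\qquad x_a-x_j=(1+O(\gamma))\frac{\beta t}2.\tag{4.5}$$

It follows that $|x_1-x_R|\ge\zeta/2$. For $j\in\{1,R\}$ this comes from the second estimate, and otherwise from the first together with (2.1).

Lemma 3.3(c) now gives $\Delta\xi_*\simeq0$. Hence idle cells have $\Delta d_a\simeq0$, while $|\Delta d_j|\simeq\beta\Delta s$. By (3.7), all cells have speed $O(1)$, and for idle $a$,

$$\Delta x_a=-\frac{x_a}2+O(b),\qquad|\Delta x_a-\Delta x_j|=(1+O(\gamma))\frac{\beta\Delta s}2.\tag{4.6}$$

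*Comparators and the output gate.* Consider a comparator between two idle cells. By (4.5), its input is at least $1.7$ if its test is true, and at most $-0.7$ otherwise. By (4.6), $\Delta\ell=-(\ell+4)/2+O(b/\zeta)$, so its speed is $O(1)$.

A comparator that involves cell $j$ has $|\ell|=(1+O(\gamma))3\beta t/(2\zeta)\ge1/\gamma$. By (4.6), its speed is $(1+O(\gamma))\Delta s/t$, and $t\ge\eta_1$.

The same two speed estimates hold for the output gate, by Lemma 3.3(c). Every comparator has $\Delta\xi\simeq0$, and has $\xi\simeq0$ or $\xi\simeq1$.

*NAND gates.* By induction, each has $\ell\simeq5$, $2$, or $-1$, and $\Delta\ell\simeq0$. Its speed is therefore $O(1)$, and $\Delta\xi\simeq0$. The circuit $f_j$ uses no test that involves $z_j$, so $\xi_{C(j)}\simeq f$.

*Brakes.* The brake of an idle cell has $\ell\simeq-1$ or $-3$ and $\Delta\ell\simeq0$, so its speed is $O(1)$. The brake of cell $j$ has $|\Delta\ell|\simeq2\Delta s$. If $f=1$, then $\ell\simeq2t-3$, and the speed is at most $2\Delta s+O(1)\le\Delta s/\eta_1+O(1)$. If $f=0$, then $\ell\simeq2t-1$, and the speed is

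$$\Delta s/\operatorname{dist}(t,\{\tfrac12,1\})+O(1).$$

Since $\min(\eta_1,\operatorname{dist}(t,\{\frac12,1\}))=\eta_0$, the claim (4.4) follows.

By (3.2) and (4.4), $\alpha=(1+O(\gamma))\delta\eta_f^2/(\Delta s)^2$. By (3.8), the loss of cell $j$ in a regular step is

$$(1+O(\gamma))\frac{\alpha^2\beta^2(\Delta s)^2}4=(1+O(\gamma))\frac{\delta\beta^2h}{2}\,\eta_f^2\,(s^+-s).$$

Here $\delta\beta^2h/2=48\zeta$. The steps have length at most $\gamma$ in $s$, so the regular losses sum to

$$48\zeta\int_{u-1}^{u+1}\eta_f^2\,ds+O(\gamma\zeta).$$

The integral equals $1/24$ for $f=0$ and $1/6$ for $f=1$. The main term is therefore $2\zeta(1+3f)$. ∎

**COROLLARY 4.3.** *At iteration $k_3$, (4.2) holds with the final values of the counters.*

*Proof.* Use induction over the pulses, of which there are fewer than $N$. By Lemmas 3.2, 4.1(a), and 4.2, the accumulated error is at most

$$O(\gamma\zeta)+O(b^2)+O(N\gamma\zeta/\delta)=O(c\zeta).$$

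This is at most $\zeta/100$ when $c$ is small. ∎

## 5. The Limit Point

At iteration $k_3$, the truth value of $\Phi$ is stored in an exponentially small difference between two weights. We show that this difference persists, and holds $\xi_*$ at one end of its range, until $\xi_*$ can no longer move appreciably.

**LEMMA 5.1.** *The variable $\xi_*$ converges, and $|\xi_*-[\Phi]|\le9b$ at every iterate with $x^Ty\le b^4$.*

*Proof.* Write $\{a,a'\}=\{1,R\}$, where the final counters satisfy $z_{a'}=z_a+3$. By Lemma 2.1, $a=1$ exactly when $\Phi$ is true.

For $k\ge k_3$ all cells are idle and $\theta\le2$. By (4.1), both $d_a$ and $d_{a'}$ equal $b(1+O(b))$. Let $k_4$ be the first index with $w_a\le b^4$. Products decrease, so $k_4>k_3$, and every iterate with $x^Ty\le b^4$ has $k\ge k_4$. We claim that

$$w_a\ge(1+\zeta)w_{a'}\quad\text{and}\quad w_a\ge b^7\qquad\text{for }k_3\le k\le k_4.\tag{5.1}$$

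At $k_3$ this follows from Corollary 4.3. Assume it at iteration $k$. If $x_{a'}\ge(1-\zeta/4)x_a$, then $d_{a'}\ge(1-\zeta/4)d_a$ would give $w_{a'}\ge(1-\zeta/4)^2w_a$, contrary to (5.1). Since $y_a\le3$, we conclude that

$$x_a-x_{a'}\ge\zeta x_a/4\ge\zeta b^7/12\ge b^8.$$

By Lemma 3.3(c),

$$\xi_*\simeq[\Phi],\qquad\Delta\xi_*\simeq0.\tag{5.2}$$

Thus $\Delta d\simeq0$ for both cells, and (3.7) gives

$$\tfrac14-p^2\simeq G(w/d^2),\qquad\text{where } G(v)=\frac{v}{4v+1}.$$

By (5.1), $w_a/d_a^2$ lies in $[1/K,K]$ and is at least $(1+\zeta/2)w_{a'}/d_{a'}^2$. The value of $G$ for cell $a$ therefore exceeds that for cell $a'$ by at least $1/K$. Hence $p_a^2<p_{a'}^2$, and by (3.4) the ratio $w_a/w_{a'}$ increases.

If $k<k_4$, then $w_a>b^4$, so $\frac14-p_a^2\ge b^2/2$. Consequently

$$w_a^+=\big(1-\alpha+\alpha^2(\tfrac14-p_a^2)\big)w_a\ge(\tfrac14-p_a^2)w_a\ge b^7.$$

This proves (5.1). In particular, (5.2) holds at $k_4$.

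For $k\ge k_4$ and $j\in\{1,R\}$, we have $x_j\le2w_j/b$. Lemma 3.3(b) gives $|\Delta\xi_{D(j)}|\le K\xi_{D(j)}\lambda_{D(j)}$. At $k_4$, both $w_1$ and $w_R$ are at most $b^4$. Summing (3.11) with the help of (3.5) and Lemma 3.2, we obtain

$$\sum_{k\ge k_4}\alpha_k|\Delta\xi_*^k|\le8b^3/g+K\tau=8b+K\tau.$$

Together with (5.2) at $k_4$, this proves the lemma. ∎

We can now state the main result.

**THEOREM 5.2.** *There are a polynomial $\pi$ and a polynomial-time procedure with the following property. Given a closed quantified Boolean formula $\Phi$ and a rational $\delta\in(0,1]$, of total length $\sigma$, the procedure produces rational data $(M,q)$ of length at most $\pi(\sigma)$ and a distinguished component $\xi_*$ of $x$ such that:*

*(a) The LCP is monotone and nondegenerate. Its solution set is a segment in $[0,1]^{2n}$, parametrized by $\xi_*\in[0,1]$.*

*(b) For every $\rho\ge2^{\pi(\sigma)/\delta}$, the iterates of Algorithm IAS with parameter $\delta$ and start $(\rho e,\rho e)$ converge to a solution. The inequality*

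$$|\xi_*-[\Phi]|\le2^{-\sigma}$$

*holds at the limit and at every iterate with $x^Ty\le2^{-\pi(\sigma)}$.*

*Proof.* Take the LCP of Section 2. Choose $\pi$ to dominate the length of the data, $200\pi_1$, and $4\log_2(1/b)$. Part (a) is Lemma 2.2. In part (b), condition (3.1) holds. The inequality for the iterates then follows from Lemma 5.1, since $9b\le2^{-\sigma}$.

By (3.6) and Lemma 3.1, the cell variables and all $\xi_i$, $\xi_i'$, and $\lambda_i-\lambda_i'$ are bounded. One of $\xi_i,\xi_i'$ is at least $\frac12$ and the products are bounded, so $\lambda_i$ and $\lambda_i'$ are bounded too. By (F1), every accumulation point is a solution. Since $\xi_*$ converges and determines the solution, the whole sequence converges. ∎

For fixed $\delta$, the number $\rho=2^{\lceil\pi(\sigma)/\delta\rceil}$ has polynomial length. This gives the first consequence.

**COROLLARY 5.3.** *Fix a rational $\delta\in(0,1]$. Given a nondegenerate monotone LCP whose solution set is a segment in $[0,1]^{2n}$, and an integer $\rho\ge1$ in binary, it is PSPACE-hard to approximate to within $1/3$ a specified component of the limit of Algorithm IAS started at $(\rho e,\rho e)$. This holds even under the promise that the limit exists.*

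The next result shows that the exponent in the choice $\delta=1/L$ cannot be improved.

**COROLLARY 5.4.** *Fix a rational $\varepsilon\in(0,1)$. Consider inputs consisting of an integer $L$ in unary and an LCP as in Corollary 5.3 of length at most $L$. Run Algorithm IAS from $(2^Le,2^Le)$ until $x^Ty\le2^{-L}$. If $\delta=1/\lceil L^{1-\varepsilon}\rceil$, then it is PSPACE-hard to approximate a specified component of the output to within $1/3$.*

By contrast, (F2) shows that with $\delta=1/L$ the algorithm stops on these inputs after $O(n^2L^2)$ iterations.

*Proof.* Given $\Phi$, take $L=(|\Phi|+2)^C$ and the corresponding $\delta$. Then $\sigma=|\Phi|+O(\log L)$. For a large enough constant $C=C(\varepsilon)$, we have $2\pi(\sigma)\le L^{\varepsilon}$. Hence $\pi(\sigma)\le\pi(\sigma)/\delta\le L$, and Theorem 5.2 applies with $\rho=2^L$. ∎

**COROLLARY 5.5.** *The hardness statements of Corollaries 5.3 and 5.4, with the condition on the solution set replaced by the condition that the start dominates a solution, also hold for nondegenerate LCPs that are the optimality conditions of convex quadratic programs.*

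*Proof.* Write $M=Q+A$, with $Q$ symmetric positive semidefinite and $A$ skew-symmetric. Consider the program

$$\min_{x,v}\ q^Tx+\tfrac12x^TQx+\tfrac12v^TQv\quad\text{subject to}\quad Ax+Qv+q\ge0,\ \ x\ge0.$$

After elimination of the free variable $v$, its optimality conditions form the monotone LCP with data

$$\begin{bmatrix}Q&A\\A&Q\end{bmatrix},\qquad\begin{bmatrix}q\\q\end{bmatrix}.$$

Two copies of a strictly complementary solution of the original problem form such a solution of the new one. At a point made of two copies of $(x,y)$, the unique solution of (1.2) consists of two copies of $(\Delta x,\Delta y)$, and $\phi$ and $\chi$ are unchanged. The new run thus consists of two copies of the old one. Its gap is twice the old gap, so Theorem 5.2(b) still applies when it stops. ∎

The hardness comes entirely from the discrete steps. On the central path through $(\rho e,\rho e)$ all products are equal, so the last equation of (3.6) becomes

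$$1/\xi_*-1/\xi_*'=g(1/y_R-1/y_1).$$

For small $\nu$ we have $y_1,y_R\ge b/2$, and hence $|\xi_*-\frac12|\le b$. The exact path therefore approaches the middle of the segment whatever $\Phi$ may be, while the iterates approach the end selected by $\Phi$. Lemma 4.1(b) also shows, with no complexity assumption, that they take at least $(N-1)/\gamma\ge2^\sigma$ steps to do so.

Our results assume exact arithmetic, and the data, though of polynomial length, span an exponential range of magnitudes. We have not shown that the prediction problem belongs to PSPACE. The separation in Lemma 3.2 uses the symmetric part of $M$, and we leave open whether the same hardness holds for linear programs.
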